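# A Short Proof of the Multi-task Advantage for Two-layer CNNs Trained by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2025) study a two-layer convolutional network that fits one task without generalizing, yet generalizes when it is trained on many tasks together. We give a short, self-contained proof of this separation. One scalar lemma, valid along the whole trajectory, replaces the tensor-power method and the division of training into stages. The parameter list printed with the original theorems needs a repair: we show that the multi-task statement is false under it. We prove every conclusion of both theorems under explicit conditions that follow from the inequalities on which the original argument relies. The single-task lower bound on the test error also improves from $p/4$ to $p/2$.

## 1 Introduction

A feature that is too weak to be learned from one task can become learnable when several tasks share it. Li et al. (2025) formalize this for a two-layer convolutional neural network (CNN) trained by gradient descent with weight decay. In their model, both single-task and multi-task training reach zero training error, but only the latter reaches a small test error.

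Their proof separates a pattern learning stage from a regularization stage. It compares hitting times by the tensor-power method and carries nine simultaneous induction hypotheses in each setting. The multi-task induction step is omitted. How much of this description of the trajectory is needed?

We show that three observations suffice.

1. Every inner product of a neuron with the data is driven by the same loss derivatives. If one of them grows quickly in response to these derivatives but remains bounded, the discounted sum of the derivatives must be small.
2. A bound on this sum keeps the slower inner products small at all times.
3. The training and test errors can then be read off from approximate stationarity. We never need to know when a feature is learned.

### 1.1 Our Contribution

- We prove the gradient, training error and test error conclusions of Theorems 4.1 and 4.2 of Li et al. (2025), using none of their lemmas. The induction has one hypothesis for a single task and two for multiple tasks. Appendices A–C contain the entire proof.
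- We show that the original multi-task theorem is false with its printed parameter list, for every value of the free exponent in that list. We therefore state the hypotheses as inequalities. Appendix D gives the counterexample and derives our inequalities from those of the original argument.

**Notation.** We write $[x]_+=\max\{x,0\}$ and take $n$ sufficiently large. In hypotheses, $X\ll Y$ means $X\le Y/\log^D n$ for a sufficiently large constant $D$, depending only on the constants $q$ and $C$ below. We write $X\lesssim Y$ if $X/Y$ is at most a power of $\log n$ that depends neither on $D$ nor on the iteration. In proofs we keep the symbol $\ll$ after losing such a factor. A superscript $+$ denotes the value at the next iteration. Statement numbers and the parameter list of Li et al. refer to the version of their paper with Appendices A–H.

## 2 Related Work

**Multi-task representation learning.** Baxter (2000) and Maurer et al. (2016) quantify the statistical benefit of a shared representation. Collins et al. (2024) analyze multi-task feature learning by ReLU networks in a different model. We know of no proof of the separation studied here other than that of Li et al. (2025).

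**Feature learning and noise memorization.** The activation and the tensor-power analysis come from Allen-Zhu and Li (2020). Zou et al. (2021) use sparse noise with disjoint supports and examine the model at a nearly stationary point. The competition between signal and noise behind our conditions appears in Cao et al. (2022) and Shen et al. (2022). From Li et al. we retain the barrier arguments for upper and lower bounds, the use of stationarity, and discounted sums of loss derivatives, which they use in their second stage.

**Scalar comparison inequalities.** Integrating the reciprocal of a drift is the classical Bihari–LaSalle device; see Ben Arous et al. (2021, Appendix C) for a discrete form. We add a constant to this integral so that it absorbs weight decay. This lets a single estimate cover all of training.

## 3 Preliminaries

**Problem Setup.** The model is that of Li et al. (2025). Let $\mathbf v,\mathbf v_1,\dots,\mathbf v_K$ be the first $K+1$ standard basis vectors of $\mathbb R^d$.

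**Definition 3.1** (Data). A sample $(\mathbf x,y)$ of task $k$ has a uniform label $y\in\{\pm1\}$ and $H\ge2$ patches.

- With probability $p$ the sample is *shared*, and $\mathbf x_1=\alpha y\mathbf v$. Otherwise it is *specific*, and $\mathbf x_1=y\mathbf v_k$.
- For $h\ge2$, $\mathbf x_h=\boldsymbol\zeta_h-\beta_hy\mathbf v$. The vector $\boldsymbol\zeta_h$ has $\mathcal N(0,\sigma_p^2)$ entries on a uniform $s$-subset of the last $d-K-1$ coordinates and vanishes elsewhere.

Here $\alpha,\beta_h\in(0,1)$, and all random choices are independent.

**Definition 3.2** (Network). Fix an integer $q\ge3$ and let $\rho\in(0,1]$. The smoothed ReLU is given by $\sigma(0)=0$ and $\sigma'(u)=\min\{[u]_+/\rho,1\}^{q-1}$. The outputs are
$$F_j(\mathbf W,\mathbf x)=\sum_{r=1}^m\sum_{h=1}^H\sigma(\langle\mathbf w_{j,r},\mathbf x_h\rangle),\qquad j\in\{\pm1\}.$$
The *margin* of $(\mathbf x,y)$ is $F_y-F_{-y}$. A nonpositive margin counts as an error.

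Each task supplies $n$ training samples. Single-task learning uses $N=n$ samples, and multi-task learning uses all $N=nK$. Let $M_i$ be the margin of sample $i$, and put
$$L(\mathbf W)=\frac1N\sum_{i=1}^N\log(1+e^{-M_i})+\frac\lambda2\|\mathbf W\|_F^2,\qquad \ell_i=\frac1{1+e^{M_i}}.$$
Gradient descent starts from independent $\mathcal N(0,\sigma_0^2)$ entries and iterates $\mathbf W^+=\mathbf W-\eta\nabla L(\mathbf W)$. Its output $\mathbf W^*$ is the iterate with the smallest gradient norm among $\mathbf W^{(1)},\dots,\mathbf W^{(T)}$. We abbreviate
$$\gamma=1-\eta\lambda,\quad \nu=\sqrt s\,\sigma_p,\quad \beta=\max_h\beta_h,\quad \bar\nu=\max\{\nu,\beta\},\quad \omega=1+\nu\sigma_0 .$$

**Other requirements.** Both theorems assume the following.

**Condition 3.3.** For a fixed constant $C$:

- (a) $m,s\ge\log^2n$ and $0<\lambda\le1$. The quantities $m,H,\frac1\rho,\frac1p,\frac1{1-p},\log\frac1\lambda$ are at most $\log^Cn$. The quantities $d,\sigma_0,\sigma_p,\alpha,\beta_h$ lie in $[n^{-C},n^C]$.
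- (b) $d-K-1\ge n(NHs)^2$.
- (c) $\sigma_0\ll1$, $\beta\ll\alpha$, and $\eta(1+\nu^2/N)\ll1$.

## 4 Main Results

In both theorems, $T$ is any integer with $T\ge n^{C'}/(\eta\lambda^2)$, where $C'$ depends only on $C$ and $q$.

### 4.1 Single-task Learning

**Theorem 4.1.** *Let $N=n$. Assume Condition 3.3 and*
$$\alpha^q+\lambda\sigma_0^{2-q}\ll\frac{\nu^q}{N\omega^{q-1}},\qquad \alpha\beta\omega N\ll\nu^2,\qquad \lambda N\ll1.\tag{S}$$
*With probability $1-O(n^{-1})$, we have $\|\nabla L(\mathbf W^*)\|_F^2\le1/(T\eta)$, and:*

- *the training error of $\mathbf W^*$ is zero;*
- *its test error is at least $p/2-O(n^{-2})$.*

### 4.2 Multi-task Learning

**Theorem 4.2.** *Let $N=nK$. Assume Condition 3.3 and*
$$\frac{\nu^q}N+\beta\bar\nu^{q-1}+\lambda\sigma_0^{2-q}\ll\min\Big\{\alpha^q,\frac nN\Big\},\qquad \nu\sigma_0\ll1.\tag{M}$$
*With probability $1-O(n^{-1})$, we have $\|\nabla L(\mathbf W^*)\|_F^2\le1/(T\eta)$, and:*

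- *the training error of $\mathbf W^*$ is zero;*
- *its test error on every task is $O(n^{-2})$.*

### 4.3 Discussion

At small initialization, and in units of $\sigma_0^{q-2}$, the shared feature grows at rate $\alpha^q$, a specific feature at rate $n/N$, and noise at rate $\nu^q/N$. Condition (S) makes the noise faster than the shared feature. Condition (M) makes both features faster than noise, feature noise and weight decay. The two conditions are compatible, because pooling tasks divides the noise rate by $K$ and leaves $\alpha^q$ unchanged.

For example, fix $c\ge6$ and keep the original scalings
$$s=\Theta(n^c),\quad K=\Omega(n^{c/(8q)}),\quad \sigma_0=\Theta(n^{-c/(6q)}),\quad \alpha=\Theta(n^{-c/(10q^2)}),\quad \eta=O(\sigma_0).$$
Subject to Condition 3.3(a), take
$$\nu=n^{1/q}\alpha^{1/2},\qquad \beta\le\frac1{nK},\qquad \lambda\le\frac{\sigma_0^{q-2}}{nK},\qquad d\ge n^{2c+4}K^2.$$
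Then $1/K\ll\alpha^q\ll\nu^q/n\ll1$ and $\nu\sigma_0\ll1$. Both theorems apply, with the same data model and hyperparameters.

## 5 Proof Sketch of Main Results

### 5.1 Key Lemma: A Budget for the Loss Derivatives

For a sequence $g$, define the discounted sum
$$\Gamma_t[g]=\eta\sum_{\tau<t}\gamma^{t-1-\tau}g_\tau .$$
If $u_{\tau+1}\le\gamma u_\tau+\eta g_\tau$ for all $\tau<t$, then $u_t\le\gamma^tu_0+\Gamma_t[g]$. The same holds with both inequalities reversed. We call this *unrolling*.

**Lemma 5.1** (Budget). *Let $0<\theta\le\rho\le B$, and set*
$$R=\max_{\theta\le x\le B}\frac{x}{\sigma'(x)}=\max\Big\{\frac\theta{\sigma'(\theta)},B\Big\}.$$
*Suppose $8\lambda R\le\kappa\le\rho/(4q\eta)$. Let $x_0,\dots,x_t\le B$ with $x_0\ge\theta$, and let $g_\tau\in[0,1]$ and $f_\tau\in[0,1/8]$. Assume that whenever $\tau<t$ and $x_\tau\ge\theta$,*

1. $x_{\tau+1}\ge\gamma x_\tau+\eta\kappa(g_\tau-f_\tau)\sigma'(x_\tau)$;
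2. $g_\tau\ge1/4$ *if* $x_\tau\le2\theta$.

*Then $x_t\ge\theta$ and $\Gamma_t[g]\le4\Gamma_t[f]+8R/\kappa$.*

### 5.2 Along the Trajectory

We apply the lemma with $g=\ell_i$. For a single task, $x$ is the largest correlation with the noise of a shared sample $i$. The resulting budget is too small for the shared feature to grow. For multiple tasks, $x$ is the largest correlation with the feature patch of sample $i$. The resulting budget is too small for the noise to grow.

### 5.3 At a Nearly Stationary Point

The lemma also keeps $x$ away from zero, so stationarity forces $\ell_i$ to be small. For multiple tasks, the noise contributes little to any margin, so test margins are close to training margins. For a single task, stationarity forces every correlation with the shared feature to be negligible or negative, and at least one to be substantially negative. The shared test samples of one label are then misclassified.

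## 6 Conclusion and Future Work

The separation follows from one bound on discounted loss derivatives together with approximate stationarity. Our conditions on the feature noise are sufficient, but we do not know whether they are sharp. Extending the argument to overlapping noise supports is another natural question.

## References

- Z. Allen-Zhu and Y. Li (2020). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.
- J. Baxter (2000). A model of inductive bias learning. *JAIR* 12.
- G. Ben Arous, R. Gheissari and A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22. arXiv:2003.10409.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu (2022). Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526.
- L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari and S. Shakkottai (2024). Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*. arXiv:2307.06887.
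- Q. Li, Z. Chen, Y. Deng, Y. Kou, Y. Cao and Q. Gu (2025). On the power of multitask representation learning with gradient descent. *AISTATS*, PMLR 258:4357–4365.
- A. Maurer, M. Pontil and B. Romera-Paredes (2016). The benefit of multitask representation learning. *JMLR* 17.
- R. Shen, S. Bubeck and S. Gunasekar (2022). Data augmentation as feature manipulation. arXiv:2203.01572.
- D. Zou, Y. Cao, Y. Li and Q. Gu (2021). Understanding the generalization of Adam in learning neural networks with proper regularization. arXiv:2108.11371.

## A Preparation for the Proofs

Both $\sigma$ and $\sigma'$ are nondecreasing. For $u\ge0$ and $J\ge1$, Definition 3.2 gives
$$u-1\le\sigma(u)\le u,\qquad \sigma'(u)\le\min\{1,u/\rho\},\qquad u\sigma'(u)\le q\sigma(u),$$
$$J\sigma(u)\le\sigma(Ju),\qquad \sigma'(Ju)\le J^{q-1}\sigma'(u).$$
We use these facts without comment. Set
$$A=2\sigma_0\log n,\qquad \delta=\frac{\rho}{4mH},\qquad G=1+\frac{2\nu^2}N,\qquad B=mH(\nu A+1)+3+\log\frac G\lambda .$$
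By Condition 3.3, $A\ll\delta$, $\eta G\ll1$ and $B\lesssim\omega$.

### A.1 Data Structure

**Lemma A.1.** *With probability $1-O(n^{-1})$, the following hold.*

1. *The training noise vectors have disjoint supports, and $\nu^2/2\le\|\boldsymbol\zeta_{ih}\|^2\le2\nu^2$.*
2. *Each label has at least $pN/4$ shared samples, and at least $(1-p)n/4$ specific samples in each task used.*
3. *For each $j$ and each $\mathbf e$ among $\pm\mathbf v$, $\pm\mathbf v_k$, $\pm\boldsymbol\zeta_{ih}/\|\boldsymbol\zeta_{ih}\|$, we have $\sigma_0\le\max_r\langle\mathbf w^{(0)}_{j,r},\mathbf e\rangle\le A/2$. Also $\|\mathbf W^{(0)}\|_F^2\le4md\sigma_0^2$.*

*Proof.* Two given supports meet with probability at most $s^2/(d-K-1)$. By Condition 3.3(b), some pair meets with probability at most $1/n$. There are polynomially many other requirements. Each fails with probability $e^{-\Omega(\log^2n)}$, by a Gaussian, chi-squared or binomial tail bound. ∎

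Appendices A–C work on this event. Call a test sample *fresh* if each of its noise vectors has norm at most $2\nu$ and avoids the supports of the training noise. By the same estimates, a test sample is fresh with probability $1-O(n^{-2})$.

### A.2 Gradient Calculations

A neuron $\mathbf w=\mathbf w_{j,r}$ and a sample with label $y$ form an *own* pair if $y=j$, and an *opposite* pair otherwise. The *coordinates* of the neuron are
$$a=\langle\mathbf w,j\mathbf v\rangle,\qquad b_k=\langle\mathbf w,j\mathbf v_k\rangle,\qquad z_{ih}=\langle\mathbf w,\boldsymbol\zeta_{ih}\rangle.$$
Its preactivations $\langle\mathbf w,\mathbf x_{ih}\rangle$ are as follows.

| | shared feature | specific feature | noise patch |
|---|---|---|---|
| own | $\alpha a$ | $b_k$ | $z_{ih}-\beta_ha$ |
| opposite | $-\alpha a$ | $-b_k$ | $z_{ih}+\beta_ha$ |

Put $P_{ih}=\ell_i\sigma'(\langle\mathbf w,\mathbf x_{ih}\rangle)/N\ge0$. The update $\mathbf w^+=\gamma\mathbf w+\eta\sum_{i,h}jy_iP_{ih}\mathbf x_{ih}$ gives
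$$
\begin{aligned}
a^+&=\gamma a+\eta\alpha\sum_{i\text{ shared}}P_{i1}-\eta\sum_{i}\sum_{h\ge2}\beta_hP_{ih},\\
b_k^+&=\gamma b_k+\eta\sum_{i\text{ specific, task }k}P_{i1},\\
z_{ih}^+&=\gamma z_{ih}+\eta jy_i\|\boldsymbol\zeta_{ih}\|^2P_{ih}.
\end{aligned}\tag{1}
$$
The signs in (1) and Lemma A.1 show that, at all times,
$$b_k\ge-A,\qquad jy_iz_{ih}\ge-\nu A.\tag{2}$$

**Lemma A.2** (Ceiling). *Suppose every neuron satisfies $\alpha a\ge-1$ and $\beta a\le1$ before time $t$. Then $\alpha a$, $b_k$ and $|z_{ih}|$ are at most $B$ up to and including time $t$.*

*Proof.* The bounds hold initially. Before time $t$, opposite preactivations are at most $\nu A+1$, by (2).

Let $x$ be $\alpha a$, $b_k$, or an own $z_{ih}$. If $x\le B-1$, then $x^+\le B-1+\eta G\le B$. If $x>B-1$, every sample that contributes a positive term to its update has an own preactivation of at least $B-2$. Such a sample has
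$$M_i\ge B-3-mH(\nu A+1)=\log(G/\lambda),$$
so $\ell_i\le\lambda/G$. The positive terms total at most $\eta\lambda$, and hence $x^+\le x$.

An opposite $z_{ih}\le-1$ has $P_{ih}=0$, and the gradient term in one step is at most $\eta G\le1$ in size. Thus an opposite $z_{ih}$ stays at least $-\max\{\nu A,2\}$. The remaining bounds follow from (2). ∎

### A.3 Proof of Lemma 5.1

Suppose $x=x_\tau\ge\theta$, and let $\tilde x$ be the right side of assumption 1. Since $\lambda\le\kappa/\rho$,
$$|\tilde x-x|\le\eta(\lambda+\kappa/\rho)x\le x/(2q).$$
If $x>2\theta$, this gives $\tilde x\ge\theta$. If $x\le2\theta$, then $\tilde x-x\ge\eta\sigma'(x)(\kappa/8-\lambda R)\ge0$. By induction, all $x_\tau$ lie in $[\theta,B]$.

On this interval define
$$V(x)=2R+\int_\theta^x\frac{du}{\sigma'(u)}.$$
The integral over $[\theta,\rho]$ is at most $\theta/\sigma'(\theta)$, because $q\ge3$. The integral over $[\rho,B]$ is at most $B$. Hence $2R\le V\le4R$.

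Between $x$ and $\tilde x$, the function $\sigma'$ stays within a factor $2$ of $\sigma'(x)$. The mean value theorem therefore gives
$$
\begin{aligned}
V(x_{\tau+1})\ge V(\tilde x)&\ge V(x_\tau)-2\eta\lambda R+\eta\kappa(g_\tau/2-2f_\tau)\\
&\ge\gamma V(x_\tau)+\eta\kappa(g_\tau/2-2f_\tau).
\end{aligned}
$$
Unrolling yields $4R\ge\kappa\,\Gamma_t[g/2-2f]$. ∎

### A.4 Convergence

Let $\epsilon=n^{-C_1}$. We choose the constant $C_1$ so large that $\epsilon$ lies below the finitely many inverse-polynomial bounds with which it is compared below. Call an iterate *nearly stationary* if
$$\|\nabla L\|_F\le\lambda\epsilon/(1+2\nu).$$
At such an iterate, every coordinate moves by at most $\eta\lambda\epsilon$ in one step. Moreover, a fresh noise vector $\boldsymbol\zeta$ satisfies $\langle\nabla_{\mathbf w}L,\boldsymbol\zeta\rangle=\lambda\langle\mathbf w,\boldsymbol\zeta\rangle$, so
$$|\langle\mathbf w,\boldsymbol\zeta\rangle|\le\epsilon.\tag{3}$$

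**Lemma A.3.** *Suppose that at every nearly stationary iterate, all training samples satisfy $\ell_i\le1/\log n$ and $F_{-y_i}(\mathbf W,\mathbf x_i)\le1$. Then $\mathbf W^*$ is nearly stationary, has zero training error, and satisfies $\|\nabla L(\mathbf W^*)\|_F^2\le1/(T\eta)$.*

*Proof.* The function $\sigma'$ is $(q/\rho)$-Lipschitz. Along a direction $(\mathbf u_{j,r})$, the second derivative of the loss of sample $i$ is therefore almost everywhere at most
$$(mH+q/\rho)\sum_{j,r,h}\langle\mathbf u_{j,r},\mathbf x_{ih}\rangle^2 .$$
Orthogonality of the noise vectors gives $N^{-1}\sum_{i,h}\langle\mathbf u,\mathbf x_{ih}\rangle^2\le(2H+4\nu^2/N)\|\mathbf u\|^2$. Since $\eta G\ll1$, Taylor's formula yields
$$L(\mathbf W^+)\le L(\mathbf W)-\tfrac\eta2\|\nabla L(\mathbf W)\|_F^2.\tag{4}$$
As $L(\mathbf W^{(0)})\le n^{O(1)}$, summing (4) shows that some iterate $t_1\in[1,T/2]$ is nearly stationary. Hence so is $\mathbf W^*$, and its margins are positive because $\ell_i<1/2$.

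At time $t_1$ we have $M_i\ge\log(\log n-1)$ and $\langle\mathbf W,\nabla M_i\rangle\le qF_{y_i}\le q(M_i+1)$. Therefore
$$\lambda\|\mathbf W\|_F^2=\langle\mathbf W,\nabla L\rangle+\frac1N\sum_i\ell_i\langle\mathbf W,\nabla M_i\rangle\le\frac\lambda2\|\mathbf W\|_F^2+\epsilon^2+q\max_ie^{-M_i}(M_i+1).$$
Both parts of $L$ are thus $o(1)$, and $L(\mathbf W^{(t_1)})\le1/4$. Summing (4) from $t_1$ to $T$ gives the gradient bound. ∎

## B Single-task Learning

Theorem 4.1 follows from Lemmas A.3, B.2 and B.3. Set
$$\theta=\min\{\nu\sigma_0/2,\delta\},\qquad \kappa=2^{-q}\nu^2/N,\qquad \chi=\alpha^qA^{q-2}\rho^{1-q}.$$
Then $\alpha\sigma'(\alpha u)\le\chi u$ on $[0,A]$. The constant $R$ of Lemma 5.1 satisfies $R\lesssim(\nu\sigma_0)^{2-q}\omega^{q-1}$, so (S) gives
$$(\lambda+\chi)R\ll\kappa.\tag{5}$$
It also gives $\alpha\le\nu$, and hence $\beta A\le\theta/2$. Let $X_i=\max_{r,h}\langle\mathbf w_{y_i,r},\boldsymbol\zeta_{ih}\rangle$. Initially $X_i\ge\theta$.

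**Lemma B.1.** *At all times, every neuron satisfies $-\delta/\alpha\le a\le A$.*

*Proof.* Assume this before time $t$. At those times $\beta|a|\le\alpha|a|\le\delta$, so Lemma A.2 applies.

If $X_i\ge\theta$, the maximizing neuron and patch have preactivation at least $X_i-\beta A\ge X_i/2$. By (1),
$$X_i^+\ge\gamma X_i+\eta\kappa\ell_i\sigma'(X_i).\tag{6}$$
If $i$ is shared and $X_i\le2\theta$, its own preactivations are at most $3\delta$. Then $M_i\le1$ and $\ell_i\ge1/4$. Lemma 5.1, with $f=0$, gives $\Gamma_t[\ell_i]\le8R/\kappa$ for every shared $i$.

A nonpositive $a$ stays nonpositive, since $a^+\le\gamma a+\eta|a|/\rho$. Thus
$$[a^+]_+\le\gamma[a]_++\frac{\eta\chi A}N\sum_{i\text{ shared}}\ell_i .$$
Unrolling and (5) give $a^{(t)}\le A/2+8\chi AR/\kappa\le A$.

Unrolling the last line of (1) gives $\|\boldsymbol\zeta_{ih}\|^2\,\Gamma_t[P_{ih}]=|z_{ih}^{(t)}-\gamma^tz_{ih}^{(0)}|\le2B$. The first line of (1) and the second inequality of (S) then give
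$$-a^{(t)}\le A/2+4\beta NHB/\nu^2\le\delta/\alpha.\qquad∎$$

Consequently $X_i\le B$ at all times, and (6) holds whenever $X_i\ge\theta$.

**Lemma B.2** (Training). *Every shared sample has $X_i\ge\theta$ at all times, and the hypothesis of Lemma A.3 holds.*

*Proof.* Put $Y_i=\max_r\langle\mathbf w_{y_i,r},\mathbf x_{i1}\rangle$ for specific samples, and $Y_i=0$ for shared ones. By (1), $Y_i^+\ge\gamma Y_i+\eta\ell_i\sigma'(Y_i)/N$. Together with (5), (6) and $\lambda N\ll1$, this shows that whenever $\ell_i\ge1/\log n$,
$$X_i\ge\theta\ \Rightarrow\ X_i^+\ge(1+\eta\lambda)X_i,\qquad \delta\le Y_i\le\log n\ \Rightarrow\ Y_i^+\ge(1+\eta\lambda)Y_i.\tag{7}$$

We claim that at all times, $X_i\ge\theta$ or $Y_i\ge\delta$. This holds initially. If $X_i>2\theta$ or $Y_i>2\delta$, it survives the next step because $\gamma\ge1/2$. Otherwise all own preactivations are at most $3\delta$, so $\ell_i\ge1/4$ and (7) preserves it. This proves the claim, and with it the first assertion.

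At a nearly stationary iterate, (1) forces $b_k\ge-\epsilon$, and $z_{ih}\le\epsilon$ for opposite pairs. Hence $F_{-y_i}\le mH(\epsilon+\delta)\le1$. If $\ell_i>1/\log n$, then $Y_i\le M_i+2\le\log n$. By the claim and (7), some coordinate moves by at least $\eta\lambda\theta>\eta\lambda\epsilon$, a contradiction. ∎

**Lemma B.3** (Generalization). *At a nearly stationary iterate, there is a label whose fresh shared test samples are all misclassified.*

*Proof.* For shared $i$, (6) gives $\kappa\ell_i\sigma'(X_i)\le\lambda(X_i+\epsilon)$, so $\ell_i\le2\lambda R/\kappa$. For a neuron with $|a|\le A$, it follows from (5) that
$$\alpha\sum_{i\text{ shared}}P_{i1}\le\frac{2\lambda R}{\kappa}\chi|a|\le\frac{\lambda|a|}2.$$
The first line of (1) now gives
$$a-\frac{|a|}2+\frac1\lambda\sum_i\sum_{h\ge2}\beta_hP_{ih}\le\epsilon.\tag{8}$$
With Lemma B.1, this shows that $a\le2\epsilon$ for every neuron.

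Choose a shared sample $i$, and a neuron and patch attaining $X_i\ge\theta$. The last line of (1) gives $\|\boldsymbol\zeta_{ih}\|^2P_{ih}\ge\lambda(\theta-\epsilon)$, so $P_{ih}\ge\lambda\theta/(4\nu^2)$. By (8), this neuron has either $a<-A$ or $a\le-\beta_h\theta/(12\nu^2)$.

Let $\Delta$ be the largest value of $-a$ over all neurons, attained in class $j$. We have just bounded $\Delta$ below by an inverse polynomial independent of $\epsilon$, so $\epsilon\le\beta\Delta$. On a fresh shared sample with label $-j$, (3) shows that all own preactivations are at most $2\beta\Delta$. Since $\beta\ll\alpha$,
$$F_{-j}\le mH\sigma(2\beta\Delta)\le\sigma(2mH\beta\Delta)<\sigma(\alpha\Delta)\le F_j.\qquad∎$$

These test samples have probability at least $p/2-O(n^{-2})$, which proves Theorem 4.1.

## C Multi-task Learning

Theorem 4.2 follows from Lemmas A.3 and C.2. Set
$$Z=2\bar\nu A,\qquad \mu=\sigma_0^{q-2}\min\{\alpha^q,n/N\},\qquad \bar\ell=\frac1N\sum_i\ell_i .$$
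By (M), we have $Z\ll1$, $B\lesssim1$ and
$$\lambda+\frac{\nu^2\sigma'(2Z)}{NZ}+\frac{\beta\sigma'(2Z)}{A}\ll\mu.\tag{9}$$
For every sample, now put $Y_i=\max_r\langle\mathbf w_{y_i,r},\mathbf x_{i1}\rangle$ and
$$(\theta_i,\kappa_i)=\begin{cases}(\alpha\sigma_0,\ \alpha^2p/8)&\text{if $i$ is shared},\\(\sigma_0,\ (1-p)n/(8N))&\text{if $i$ is specific}.\end{cases}$$
Initially $Y_i\ge\theta_i$. The corresponding constants of Lemma 5.1 satisfy $R_i\lesssim\theta_i^{2-q}$, so $R_i/\kappa_i\lesssim1/\mu$.

**Lemma C.1.** *At all times, every neuron satisfies $-A\le a\le B/\alpha$ and $z_{ih}\le Z$.*

*Proof.* Assume this before time $t$. At those times $\beta|a|\ll1$, so Lemma A.2 gives $a\le B/\alpha$ and $Y_i\le B$ up to and including time $t$.

*Margins.* Before time $t$, all noise preactivations and all opposite feature preactivations are at most $\delta$. Hence
$$\Big|M_i-\sum_r\sigma(\langle\mathbf w_{y_i,r},\mathbf x_{i1}\rangle)\Big|\le\frac14.\tag{10}$$
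Samples with the same label and feature patch therefore have values of $\ell$ within a factor $e^{1/2}<2$ of one another. Also, $Y_i\le2\theta_i$ implies $\ell_i\ge1/4$.

*Budget.* We claim that if $Y_i\ge\theta_i$, then
$$Y_i^+\ge\gamma Y_i+\eta\kappa_i(\ell_i-\bar\ell/8)\sigma'(Y_i).\tag{11}$$
Apply (1) to the maximizing neuron. By Lemma A.1(2), the samples with the label and feature patch of $i$ contribute at least $\eta\kappa_i\ell_i\sigma'(Y_i)$.

A negative gradient term occurs only when $i$ is shared. In that case $a=Y_i/\alpha\ge\sigma_0$, so the noise preactivations of this neuron are at most $Z+\beta a\le5\bar\nu a\log n$. Thus
$$\alpha\sum_{i'}\sum_{h\ge2}\beta_hP_{i'h}\lesssim\alpha^2\Big(\frac\beta\alpha+\frac{\beta\bar\nu^{q-1}}{\alpha^q}\Big)\bar\ell\,\sigma'(Y_i)\ll\kappa_i\bar\ell\,\sigma'(Y_i),$$
which proves (11). Lemma 5.1 now gives $\Gamma_t[\ell_i]\le\Gamma_t[\bar\ell]/2+8R_i/\kappa_i$. Taking the maximum over $i$,
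$$E:=\max_i\Gamma_t[\ell_i]\le16\max_iR_i/\kappa_i\lesssim1/\mu .$$

*Closing the induction.* Opposite $z_{ih}$ are bounded by (2). Own noise preactivations are at most $Z+\beta A\le2Z$. For own pairs, unrolling (1) and using (9) therefore gives
$$z_{ih}^{(t)}\le Z/2+2\nu^2\sigma'(2Z)E/N\le Z.$$

If $\beta a\le Z$, all noise preactivations of the neuron are at most $2Z$. If $\beta a>Z$, they are at most $2\beta a$, and then $a^+\ge(\gamma-2\eta H\beta^2/\rho)a\ge0$. In both cases,
$$[-a^+]_+\le\gamma[-a]_++\eta\beta H\sigma'(2Z)\bar\ell .$$
Unrolling and (9) give $-a^{(t)}\le A/2+\beta H\sigma'(2Z)E\le A$. ∎

Consequently $\theta_i\le Y_i\le B$, (10) and (11) hold at all times.

**Lemma C.2** (Training and generalization). *The hypothesis of Lemma A.3 holds, and every nearly stationary iterate classifies all fresh test samples correctly.*

*Proof.* At such an iterate, choose $i$ with the largest $\ell_i$. Then (11) gives $\frac78\kappa_i\ell_i\sigma'(Y_i)\le\lambda(Y_i+\epsilon)$. Hence $\ell_i\lesssim\lambda/\mu\ll1$. In particular, every training sample has $\ell\le1/\log n$ and margin at least $1$. Opposite outputs are at most $mH\delta\le1$.

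By (3), estimate (10) also holds for a fresh test sample. By Lemma A.1(2), some training sample has the same label and feature patch. Their margins differ by at most $1/2$, so the test margin is positive. ∎

This proves Theorem 4.2. The proof also applies with $N=n$, for the one task used, whenever (M) holds for that value of $N$.

## D The Original Parameter Requirements

Nothing in this appendix is used in the proofs above. For an unspecified exponent $c$, Li et al. list $m=\mathrm{polylog}(n)$ and
$$
\begin{gathered}
s=\Theta(n^c),\quad K=\Omega(n^{\frac c{8q}}),\quad d=\Omega(n^{2c+4}K),\quad \sigma_0=\Theta(n^{-\frac c{6q}}),\quad \sigma_p=\Theta(n^{-\frac12+\frac1{4q}}),\\
\alpha=\Theta(n^{-\frac c{10q^2}}),\quad \beta_h=\Theta(n^{-\frac c{18q}}),\quad \lambda=O(n^{-\frac c6+\frac{3c}{10q}}).
\end{gathered}\tag{P}
$$

### D.1 Comparison of Hypotheses

Up to logarithmic factors, their argument relies on the following inequalities. Statement numbers in the table are theirs.

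| Inequality | Where it enters |
|---|---|
| $\sigma_0\ll1$, $\nu\sigma_0\ll1$ | initialization in Lemmas D.3 and G.3 |
| $\nu\ge1$, $\lambda\ll\nu^2\sigma_0^{q-2}/n$, $\log(1/\lambda)\lesssim1$ | Lemma D.3, Hypotheses 2 and 5 |
| $n\alpha^q\ll\nu^q\ll n$, $\beta n\lesssim\sigma_0^{1/3}$ | Lemma D.3, Hypotheses 7–9 |
| $n\sigma_0^{1/3}\lesssim\alpha$, $\beta\ll\alpha$ | test errors in Lemmas C.2 and F.2 |
| $d\ge(2HKn^2s)^2$, $\eta=O(\sigma_0)$ | Lemmas B.3, C.1 and F.1 |
| $\nu^q\ll nK\alpha^q$, $\lambda\ll\sigma_0^{q-2}\min\{\alpha^q,1/K\}$, $\beta nK\lesssim\sigma_0^{1/3}$ | the omitted induction of Lemma G.3 |

The last row is our reconstruction. It records what is needed to repeat their single-task steps for multiple tasks: the tensor-power comparison, the removal of weight decay, and Hypothesis 9.

With the size conventions of Condition 3.3(a), these inequalities imply all our hypotheses. The only implications that are not immediate are
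$$\alpha\beta n\ll1\le\nu^2,\qquad \lambda n\ll\nu^2\sigma_0\le n\sigma_0\lesssim1,\qquad \beta\bar\nu^{q-1}\le\beta\nu^q\le\nu^q/(nK).$$

The list (P) does not satisfy the table for any $c$. Under (P), $\nu\sigma_0\le1$ forces $c<1$, whereas $n\alpha^q\le\nu^q$ forces $c>1$. Our theorems nevertheless apply to parts of (P), with the size conventions and step size of Condition 3.3.

- If $c>15$, then $\nu\ge n^7$ and $\lambda n\ll1$, and (S) holds. The single-task conclusions thus hold under (P) itself.
- If $c\le3/4$, $K=\Theta(n^{c/(8q)})$ and $\lambda\ll\sigma_0^{q-2}/K$, then $\nu\le\beta$ and $\beta^q\ll1/K\ll\alpha^q$. So (M) holds both for $N=nK$ and for $N=n$. Here the multi-task conclusions hold and the single-task lower bound fails.

### D.2 A Counterexample

The list (P) permits enough weight decay to suppress the shared feature.

**Proposition D.1.** *Fix any $c>0$ and constants $p,H$. Assume (P) with $\lambda=n^{-c/6+3c/(10q)}$, $m\ge\log^2n$, $1/\rho=\mathrm{polylog}(n)$ and $\eta=O(\sigma_0)$. With probability at least $1/3-o(1)$, every multi-task iterate with $\|\nabla L\|_F\le1$ has test error at least $p/4$.*

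*Proof.* We discard events of probability $o(1)$, and in particular assume $|a^{(0)}|\le A$ for all neurons.

*The shared feature decays.* The first line of (1) does not need disjoint supports. It gives $a^+\le\phi(a)$ for the increasing function $\phi(a)=\gamma a+\eta\alpha\sigma'(\alpha|a|)$.

With $\chi$ as in Appendix B, we have $\chi/\lambda\lesssim n^{-c/(15q)}$, and $|\phi(a)-\gamma a|\le\eta\chi a^2/A$ on $[-A,A]$. The iterates $\hat a_t=\phi^t(a^{(0)})$ therefore satisfy $|\hat a_t|\le(1-\eta\lambda/2)^tA$. Multiplying the relative errors gives $\hat a_t=\gamma^ta^{(0)}(1+O(\chi/\lambda))$. Hence
$$a^{(t)}\le\gamma^t\big(a^{(0)}+n^{-\Omega(1)}\sigma_0\big).\tag{12}$$

At least $d/2$ of the standard coordinates are untouched by the training data. On them the gradient equals $\lambda\gamma^t\mathbf W^{(0)}$. So $\|\nabla L\|_F\le1$ implies
$$u:=\gamma^t\sigma_0(\alpha+\nu)\le\frac{2(\alpha+\nu)}{\lambda\sqrt d}\le\frac1n .$$

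*Typical samples.* For a shared test sample, let $\tilde{\mathbf x}=(\alpha y\mathbf v,\boldsymbol\zeta_2,\dots,\boldsymbol\zeta_H)$ and
$$Q=\sum_{j,r,h}jy\bigg[\frac{\langle\mathbf w^{(0)}_{j,r},\tilde{\mathbf x}_h\rangle}{\sigma_0(\alpha+\nu)}\bigg]_+^q .$$
Call the sample *typical* if it is fresh and every fraction in this sum has absolute value at most $2\log n$. A fraction $1-o(1)$ of shared samples is typical.

With probability $1-o(1)$, the patches of $\tilde{\mathbf x}$ are orthogonal and one has norm at least $(\alpha+\nu)/3$. Given such a sample, the fractions are independent centered Gaussians, and exchanging the classes shows that $Q$ is symmetric.

At least $m$ of these Gaussians have standard deviation at least $1/3$. Except with probability $2^{-m}$, one of them is positive. Condition on the index of the first positive one and on all the other Gaussians. The remaining variable has bounded density, so $\mathbb P(|Q|\le1/\log n)=o(1)$.

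Thus a shared sample is typical with $Q<-1/\log n$ with probability $1/2-o(1)$. By Markov's inequality, with probability at least $1/3-o(1)$ over the training data and initialization, at least a quarter of the shared samples have this property.

*Two cases.* Fix an iterate with $\|\nabla L\|_F\le1$. Let $\Delta$ be the largest $|a|$ over all neurons, and let $\varsigma=\sqrt{\beta/\alpha}=n^{-\Omega(1)}$.

Suppose $\beta\Delta<\varsigma u$. Compare the preactivations on a typical sample with those of $\gamma^t\mathbf W^{(0)}$ on $\tilde{\mathbf x}$. By (12), own preactivations are larger by at most $n^{-\Omega(1)}u$, and opposite ones are smaller by at most that amount. Since $3u\log n\le\rho$, the margin is at most
$$\frac{u^q}{q\rho^{q-1}}\big(Q+n^{-\Omega(1)}\big).$$
The test error is therefore at least $p/4$.

Suppose instead that $\beta\Delta\ge\varsigma u$, so that $\alpha\Delta\ge u/\varsigma$. By (12), every neuron has $\alpha a\le3u\log n$. Hence $\Delta=-a$ for a neuron of some class $j$. On typical samples with label $-j$, all own preactivations are at most $3u\log n+\beta\Delta\le n^{-\Omega(1)}\alpha\Delta$. Therefore $F_{-j}<\sigma(\alpha\Delta)\le F_j$, and the test error is at least $p/2-o(1)$. ∎
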